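# The geometric curvature of the central path as an iteration-complexity lower bound for interior-point methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a central path with large geometric curvature be hard to follow? We answer this question for the logarithmic barrier path of strictly feasible linear optimization problems with $m$ equations and $n$ variables. If $T$ line segments in the $\ell_2$-neighborhood of any fixed opening $\beta<1$ cover a portion of the path, then its total geometric curvature is $\mathcal O(mT\log(2\chi))$, where $\chi$ is a condition number of the constraint matrix alone. The same bound holds with $T$ replaced by one plus Sonnevend's curvature. Thus an implication suggested by Mut and Terlaky holds up to a factor polynomial in the encoding length of the matrix. It also follows that the total curvature of the whole path is polynomial in $n$ and $\log\chi$, for every right-hand side and objective. For $T=1$, the factor $m\log(2\chi)$ is optimal up to $\log m$. Without the dependence on $\chi$ the implication fails: there are problems with $n<3m$ whose dual central path has geometric curvature $\Omega(2^m)$ within a single predictor step, while Sonnevend's curvature is arbitrarily small.

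## 1 Introduction

Path-following interior-point methods (IPMs) solve a linear optimization (LO) problem by tracing its central path with line segments. Reducing the barrier parameter from $\mu_1$ to $\mu_0$ takes $\mathcal O(\sqrt n\log(\mu_1/\mu_0))$ iterations, and usually far fewer. Two notions of curvature have been used to explain the actual number.

The first is the total *geometric curvature* $K$. Dedieu, Malajovich and Shub [4] showed that it is linear in the dimension on average over the cells of an arrangement. De Loera, Sturmfels and Vinzant [5] refined their bounds, which are exponential for an individual cell. Redundant Klee-Minty (KM) cubes [6, 13] give paths with many sharp turns. Deza, Terlaky and Zinchenko [7] conjectured that $K=\mathcal O(n)$. Allamigeon, Benchimol, Gaubert and Joswig [1] disproved this with a family on which both $K$ and the number of iterations are exponential.

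The second is *Sonnevend's curvature* $\Sigma$ [14, 15]. When its integrand is bounded away from zero, it estimates the number of iterations of a variant of the Mizuno-Todd-Ye (MTY) predictor-corrector algorithm [9]. Monteiro and Tsuchiya [10] bounded it in terms of the constraint matrix.

Mut and Terlaky [11] proved that $\Sigma$ is large for the redundant KM cubes, and deduced that the classical bound for the MTY algorithm is essentially tight. In [12] they found a second family with both curvatures large, and they close [11] by suggesting that large $K$ may force large $\Sigma$ in general. In [1, 11, 12] the lower bound on iterations or on $\Sigma$ comes from the structure of the particular family. We know of no earlier inequality that derives such a bound from $K$ for an arbitrary problem.

This paper gives that inequality. Let $T_\beta$ be the least number of line segments needed to follow the path in the $\ell_2$-neighborhood of opening $\beta<1$. For every strictly feasible problem and every interval $[\mu_0,\mu_1]$, we prove

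$$K\le C_\beta\, m\log(2\chi)\,T_\beta,\qquad \Sigma\le C_\beta\, m\,T_\beta,\qquad T_{1/8}\le 1+16\Sigma .$$

Here $C_\beta$ depends only on $\beta$, and $\log\chi$ is at most a constant times the encoding length of the matrix. Analogous bounds hold for the wide neighborhood. One consequence is that the whole central path has polynomial geometric curvature whenever the matrix is totally unimodular. We then construct problems with $T_{1/8}=1$, arbitrarily small $\Sigma$ and exponential $K$, and show that the factor $m\log(2\chi)$ cannot be lowered by more than $\mathcal O(\log m)$.

The argument runs as follows. Along one line segment, however long, the central path extends holomorphically to a family of discs and annuli in the complex $\mu$-plane. For fixed $\beta$, only $\mathcal O(m)$ of them are needed. On each, the speed of the path varies locally by a factor $\mathcal O(\chi)$. Jensen's formula turns this into a bound on the number of tangents parallel to a random hyperplane.

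The passage from such tangents to curvature is taken from [4], and counting zeros by growth is classical. The partition and the critical scales of Section 4 correspond to the polarization and the singular values used by Allamigeon, Dadush, Loho, Natura and Végh [2]. Our construction combines blocks with differently scaled objectives, as in [11, 14], with repeated folding, as in the KM cube. Its scales are doubly exponential, as in [1].

We now fix the terminology. Let $A$ be a real $m\times n$ matrix of rank $m\geq1$, and consider

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.\tag{1}$$

Throughout, both problems are strictly feasible. The central path $(x(\mu),y(\mu),s(\mu))$, $\mu>0$, is the real-analytic solution of

$$Ax=b,\qquad A^Ty+s=c,\qquad xs=\mu e\tag{2}$$

with $x,s>0$, where $e$ is the all-one vector. Products, quotients and functions of vectors are taken componentwise, and $X,S,D,G$ are the diagonal matrices of $x,s,d,g$. A dot denotes $d/d\mu$, and a prime denotes $\mu\,d/d\mu$ unless the function has another argument. Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Constants in $\mathcal O(\cdot)$ are absolute. Finally,

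$$\chi=\|A\|\max_H\|A_H^{-1}\|\ge1,$$

where $A_H$ runs over the nonsingular $m\times m$ submatrices of $A$. By Cramer's rule, $\chi\le n^2\Delta^2$ if $A$ is integral with subdeterminants at most $\Delta$ in absolute value.

## 2 IPMs and two curvatures of the central path

For a strictly feasible point put $\mu=x^Ts/n$. For $0<\beta,\gamma<1$, the neighborhoods $\mathcal N(\beta)$ and $\mathcal N^-(\gamma)$ consist of the strictly feasible points with

$$\|xs/\mu-e\|\le\beta\qquad\text{and}\qquad xs\ge\gamma\mu e,$$

respectively. Since $x^Ts=c^Tx-b^Ty$, the value $\mu$ is affine along a feasible segment. Given $0<\mu_0<\mu_1$, let $T_\beta$ be the least number of line segments in $\mathcal N(\beta)$ whose ranges of $\mu$ cover $[\mu_0,\mu_1]$. Define $T^-_\gamma$ in the same way for $\mathcal N^-(\gamma)$. These numbers bound from below the iteration count of every method whose gap-reducing steps are segments in the neighborhood, whatever its search directions. The MTY algorithm is such a method.

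Let $f$ be any one of the velocities $\dot x$, $\dot y$, $\dot s$ or $(\dot x,\dot y,\dot s)$. The two curvatures of $[\mu_0,\mu_1]$ are

$$K=\int_{\mu_0}^{\mu_1}\Big\|\frac{d}{d\mu}\frac{f}{\|f\|}\Big\|\,d\mu,\qquad \Sigma=\int_{\mu_0}^{\mu_1}\frac{\kappa(\mu)}{\mu}\,d\mu,\quad \kappa=\|\mu\dot x\dot s\|^{1/2}.$$

Either $f$ never vanishes or it vanishes identically, as (4) below shows. In the latter case we put $K=0$. All upper bounds on $K$ apply to each of the four choices.

**Theorem 2.1.** [4, Theorem 4.1] *If $f\ne0$ and $h$ is a standard Gaussian vector, then $K$ is $\pi$ times the expected number of zeros of $h^Tf$ in $[\mu_0,\mu_1]$.*

**Theorem 2.2.** [10] *On $(0,\infty)$ we have $\Sigma=\mathcal O(n^{3.5}\log(\bar\chi+n))$, where $\bar\chi$ is the supremum of $\|A^T(ADA^T)^{-1}AD\|$ over positive diagonal matrices $D$.*

Identities of the following kind go back to [14, 15].

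**Proposition 2.3.** *Let $u=s'/s$ and $v=x'/x$. Then $u+v=e$, $u^Tv=0$ and $\kappa^2=\|uv\|=\|u'\|$. In particular, $\|u\|$, $\|v\|$ and $\kappa$ are at most $\sqrt n$.*

*Proof.* Equation (2) gives $u+v=e$ and $\mu\dot x\dot s=uv$. The vectors $u$ and $s''/s=u'+u^2$ lie in $W=S^{-1}\operatorname{range}A^T$. The vectors $v$ and $v'+v^2$ lie in $X^{-1}\ker A=W^\perp$. Hence $u'-uv\in W$ and $u'+uv\in W^\perp$, so $\|u'\|=\|uv\|$. □

## 3 Holomorphic extension of the central path

For $d\in\mathbb C^n$ without zero entries, let

$$\Pi(d)=DA^T(AD^2A^T)^{-1}AD$$

whenever the inverse exists. Transposes are not conjugated. Thus $\Pi^2=\Pi=\Pi^T$ and $\Pi$ has rank $m$. For real $d$ it is an orthogonal projection.

**Lemma 3.1.** *If $\Pi(d)$ is defined, then $E=(AD^2A^T)^{-1}AD^2$ satisfies*
$$\|A\|\,\|E\|\le\chi\exp\big(\|\operatorname{Im}\Pi(d)\|_F^2\big).$$

*Proof.* Cramer's rule and the Cauchy-Binet formula give (see [3])

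$$Eh=\sum_H\lambda_HA_H^{-T}h_H,\qquad \lambda_H=\frac{\det(A_HD_H)^2}{\det(AD^2A^T)}.$$

This is a rational identity, so it holds for complex $d$. With $F=DA^T$ we have $\sum_H|\lambda_H|=\det(F^*F)/|\det(F^TF)|$. Write $F=UR$ with $U^*U=I$ and $R$ square. Then $\Pi=U\,R(F^TF)^{-1}R^T\,U^T$, so $\sum_H|\lambda_H|$ is the product of the $m$ nonzero singular values of $\Pi$.

Since $\sum_{i,j}\Pi_{ij}^2=\operatorname{tr}\Pi=m$, we have $\|\Pi\|_F^2=m+2\|\operatorname{Im}\Pi\|_F^2$. By the inequality of the means, the product is at most $(1+2\|\operatorname{Im}\Pi\|_F^2/m)^{m/2}\le\exp(\|\operatorname{Im}\Pi\|_F^2)$. □

A *cell* is a set of one of two kinds:

- a disc $|\mu-r|<\theta r$ with $r>0$ and $0<\theta\le\frac12$, whose *core* is $[r-\theta r/4,\ r+\theta r/4]$;
- an annulus $r_1<|\mu|<r_2$ with $r_2>16r_1>0$, whose *core* is $[4r_1,\ r_2/4]$.

Two points $\mu,\nu$ are *comparable* if $\frac14\le|\mu/\nu|\le4$. A cell is *tame* if the central path extends holomorphically to it, $\Pi(1/s(\mu))$ is defined on it, and

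$$\|\operatorname{Im}\Pi(1/s(\mu))\|_F\le1,\qquad |s_i(\mu)|\le32|s_i(\nu)|\tag{3}$$

for all $i$ and all comparable $\mu,\nu$ in the cell.

**Proposition 3.2.** *On the core of a tame cell, $K=\mathcal O(\log(2\chi))$.*

*Proof.* The extension satisfies (2). Differentiating gives $s\dot x+x\dot s=e$. Multiplying by $x$ and by $s$ yields

$$AX^2\dot s=b,\qquad S^2\dot x\in c+\operatorname{range}A^T.$$

The right-hand sides do not depend on $\mu$. Let $E$ be the matrix of Lemma 3.1 for $d=1/s(\mu)$. Using $\dot s=-A^T\dot y$ and $A\dot x=0$, we get

$$\dot y(\mu)=-E\Big[\frac{x(\nu)^2}{x(\mu)^2}\,\dot s(\nu)\Big],\qquad \dot x(\mu)=(I-E^TA)\Big[\frac{s(\nu)^2}{s(\mu)^2}\,\dot x(\nu)\Big].\tag{4}$$

These identities also hold for any two positive $\mu,\nu$. By (3) and Lemma 3.1, each choice of $f$ satisfies $\|f(\mu)\|=\mathcal O(\chi)\|f(\nu)\|$ for comparable points of the cell.

Assume $f\neq0$, and let $h$ be a real standard Gaussian vector. For every complex vector $q\ne0$ we have $\mathbb E\log|h^Tq|=\log\|q\|+\mathcal O(1)$. The upper bound is Jensen's inequality. The lower bound follows from $|h^Tq|\ge\max\{|h^T\operatorname{Re}q|,|h^T\operatorname{Im}q|\}$.

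Let $M(R)$ be the mean of $\log|h^Tf|$ on the circle of radius $R$ concentric with the cell. For two such circles in the cell with radii in ratio $2$, the expectations of $M$ therefore differ by $\mathcal O(\log(2\chi))$.

By Jensen's formula, $M$ is convex in $\log R$, and its slope increases by the number of zeros crossed. The number of zeros in the core is consequently at most

$$\frac{M(\theta r/2)-M(\theta r/4)}{\log2}\qquad\text{or}\qquad\frac{M(r_2/2)-M(r_2/4)+M(2r_1)-M(4r_1)}{\log 2}$$

for a disc and an annulus, respectively. Take expectations and apply Theorem 2.1. □

To produce tame cells we compare the path with a *line*: an affine map $\mu\mapsto(\bar x,\bar y,\bar s)$ with real coefficients that satisfies the first two equations of (2). Put $\bar w=\bar x\bar s/\mu$ and $\bar\Pi=\Pi(1/\bar s)$. For $\Gamma\ge2$, the line has *width $\Gamma$ at $r>0$* if

$$\bar s(r)>0,\qquad\bar w(r)\ge e/\Gamma,\qquad\|\bar w(r)-e\|\le\Gamma.$$

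We write $\Gamma^{\mathcal O(1)}$ for a quantity bounded by an absolute power of $\Gamma$.

For $\zeta\in\mathbb C^n$, put $\eta=\bar\Pi\zeta$ and $\xi=\zeta-\eta$. The pairs $s=\bar s(e+\eta)$, $x=\bar x+\mu\xi/\bar s$ are exactly those that satisfy the linear equations in (2) for some $y$. The remaining equation becomes

$$\Phi(\zeta,\mu):=(\bar w+\xi)(e+\eta)-e=0.\tag{5}$$

**Lemma 3.3.** *Let the line have width $\Gamma$ at $r$, and let $\zeta$ correspond to the central point at $r$. Put $g=e+\eta=s(r)/\bar s(r)$ and $J=\partial_\zeta\Phi(\zeta,r)$. Then $\|g\|_\infty$, $\|1/g\|_\infty$ and $\|J^{-1}\|$ are $\Gamma^{\mathcal O(1)}$, and $\|\zeta\|\le\Gamma^{\mathcal O(1)}\|\bar w(r)-e\|$.*

*Proof.* We have $\xi=1/g-\bar w$ and $\xi^T\eta=0$. Hence

$$\sum_i(\bar w_ig_i+1/g_i-1-\bar w_i)=0.$$

The $i$-th term is at least $-(1-\sqrt{\bar w_i})^2\ge-(1-\bar w_i)^2$. So each term is at most $\Gamma^2$, which bounds $g_i$ and $1/g_i$.

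The same identity reads $\sum_i\eta_i^2/g_i=\eta^T(e-\bar w)$. This bounds $\|\eta\|$, and then $\|\xi\|$, since $\xi=e-\bar w-\eta/g$.

Finally, $Jh=G(I-\bar\Pi)h+G^{-1}\bar\Pi h$. For real $h$ the two summands are orthogonal, so $\|Jh\|\ge\|h\|/\Gamma^{\mathcal O(1)}$. □

**Proposition 3.4.** *There is an absolute constant $k_0$ with the following property. Let a line have width $\Gamma$ at a point $r>0$ of a cell. Suppose that on the cell $\bar s$ has no zero entries, $\bar\Pi$ is defined, $|\bar s_i(\mu)|\le16|\bar s_i(\nu)|$ for comparable points, and*

$$\|\bar\Pi(\mu)-\bar\Pi(r)\|_F+\|\bar w(\mu)-\bar w(r)\|\le\Gamma^{-k_0}.$$

*Then the cell is tame. Moreover, $s=\bar s(e+\eta)$ with $\|(e+\eta(\mu))/(e+\eta(r))-e\|\le\frac14$ on the cell.*

*Proof.* Put $\varepsilon=\Gamma^{-k_0}$, and take $\zeta$ and $J$ from Lemma 3.3. For $\mu$ in the cell and $\|h\|\le1$, the inequality $\|pq\|\le\|p\|\|q\|$ gives

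$$\|\Phi(\zeta,\mu)\|\le\Gamma^{\mathcal O(1)}\varepsilon,\qquad\|\partial_\zeta\Phi(\zeta+h,\mu)-J\|\le\Gamma^{\mathcal O(1)}(\varepsilon+\|h\|).$$

For large $k_0$, the map $h\mapsto h-J^{-1}\Phi(\zeta+h,\mu)$ is therefore a contraction of a ball of radius $\Gamma^{\mathcal O(1)}\varepsilon$, uniformly in $\mu$. Its fixed point is a uniform limit of holomorphic iterates. So it is holomorphic and single-valued on the cell.

For real $\mu$ near $r$, the fixed point gives a positive solution of (2). Hence it extends the central path. We have $\|\eta(\mu)-\eta(r)\|\le\Gamma^{\mathcal O(1)}\varepsilon$, which gives the last assertion and the second part of (3). By Lemma 8.1, $\Pi(1/s(\mu))$ is defined and lies within Frobenius distance $\Gamma^{\mathcal O(1)}\varepsilon\le1$ of the real matrix $\Pi(1/s(r))$. □

## 4 Covering a segment of the neighborhood

On a long segment, each slack turns out to be almost constant or almost proportional to $\mu$. We first treat the exact case.

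**Lemma 4.1.** *Let $B,N$ partition $\{1,\dots,n\}$. Let $\hat s_i(\mu)$ be a nonzero real constant for $i\in B$ and a nonzero real multiple of $\mu$ for $i\in N$. Put $\hat\Pi=\Pi(1/\hat s)$. There are $\sigma_1,\dots,\sigma_m\in[0,\infty]$ such that, with*

$$\rho_j(r)=\min\{r/\sigma_j,\ \sigma_j/r\},\qquad\rho=\Big(\sum_j\rho_j^2\Big)^{1/2},$$

*the following hold.*

1. *If $|\arg\mu|\le\pi/6$, then $\hat\Pi(\mu)$ is defined and $\|\hat\Pi'(\mu)\|_F=\mathcal O(\rho(|\mu|))$.*
2. *If $\rho\le\frac12$ on $(r_1,r_2)$, then $\hat\Pi$ is defined for $r_1<|\mu|<r_2$. There, $\|\hat\Pi(\mu)-\Pi_0\|_F=\mathcal O(\rho(|\mu|))$ for a constant matrix $\Pi_0$.*

*Proof.* Choose an orthonormal basis $q^1,\dots,q^m$ of the real range of $\hat\Pi(1)$ that diagonalizes the form $\|q_N\|^2$. The $2m$ vectors $q_B^j,q_N^j$, padded with zeros, are then mutually orthogonal. Put $\sigma_j=\|q_N^j\|/\|q_B^j\|$.

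The range of $\operatorname{diag}(1/\hat s(\mu))A^T$ is spanned by the vectors $\mu q_B^j+q_N^j$. Thus $\hat\Pi$ is an orthogonal sum of blocks. A block is constant if $\sigma_j\in\{0,\infty\}$, and otherwise equals

$$\frac1{\mu^2+\sigma_j^2}\begin{pmatrix}\mu^2&\mu\sigma_j\\ \mu\sigma_j&\sigma_j^2\end{pmatrix}.$$

Both estimates follow block by block. In part 2, no $\sigma_j$ lies in $(r_1,r_2)$. For $\Pi_0$ take the limit of the block at $\mu=\infty$ if $\sigma_j\le r_1$, and at $\mu=0$ if $\sigma_j\ge r_2$. □

**Proposition 4.2.** *Let a line have width $\Gamma$ at every point of $[\mu_-,\mu_+]$. Then this interval is covered by the cores of $m\Gamma^{\mathcal O(1)}$ tame cells. It is also covered by the cores of $\mathcal O(m\sqrt n\log\Gamma)$ tame cells. In both covers, $\Sigma=\mathcal O(1)$ on each core.*

*Proof.* Put $\varepsilon=\Gamma^{-k_1}$, where $k_1$ is an absolute constant, large compared with $k_0$. In estimates of the form $\Gamma^{\mathcal O(1)}\varepsilon$, the implied exponent does not depend on $k_1$. Lengths are measured by $dr/r$. Call $[\mu_-/\varepsilon,\ \varepsilon\mu_+]$ the *middle part*. If it is empty, skip Steps 1–3. Write $\bar x=x^0+\mu x^1$ and $\bar s=s^0+\mu s^1$.

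*Step 1: the middle part.* We have

$$\bar w=x^0s^0/\mu+w^0+\mu x^1s^1,\qquad w^0=x^0s^1+x^1s^0.$$

Evaluate $\bar w-e$ at $\mu_-$, $\sqrt{\mu_-\mu_+}$ and $\mu_+$. This gives a linear system for $x^0s^0/\mu_-$, $w^0-e$ and $\mu_+x^1s^1$. Its matrix is within $\mathcal O(\varepsilon)$ of the invertible matrix with rows $(1,1,0)$, $(0,1,0)$, $(0,1,1)$. Hence

$$\|x^0s^0\|=\mathcal O(\Gamma\mu_-),\qquad\|x^1s^1\|=\mathcal O(\Gamma/\mu_+).$$

The value at $\sqrt{\mu_-\mu_+}$ then shows that $w^0\ge e/(2\Gamma)$.

Let $N=\{i:x_i^0s_i^1\ge1/(4\Gamma)\}$. On its complement $B$ we have $x_i^1s_i^0\ge1/(4\Gamma)$. Put $\hat s_i=\mu s_i^1$ on $N$ and $\hat s_i=s_i^0$ on $B$. Then $\bar s=\hat s(e+\psi)$, where

$$\psi_i=\frac{x_i^0s_i^0}{\mu x_i^0s_i^1}\quad(i\in N),\qquad\psi_i=\frac{\mu x_i^1s_i^1}{x_i^1s_i^0}\quad(i\in B).$$

For complex $\mu$ with $\mu_-/(2\varepsilon)\le|\mu|\le2\varepsilon\mu_+$, it follows that

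$$\|\psi(\mu)\|+\|\bar w(\mu)-w^0\|\le\Gamma^{\mathcal O(1)}\varepsilon.\tag{6}$$

Consider a cell in this region, with a point $r$ of the middle part, on which $\|\hat\Pi(\mu)-\hat\Pi(r)\|_F=\mathcal O(\varepsilon)$. By (6) and Lemma 8.1, it satisfies the hypotheses of Proposition 3.4. So it is tame.

*Step 2: annuli.* Take $\rho$ from Lemma 4.1. It is at least $1$ at each finite positive $\sigma_j$, and $\rho^2$ is convex in $\log r$ between consecutive ones. So the set $\{\rho<\varepsilon\}$ has at most $m+1$ components in the middle part. Each component with endpoints $r_1,r_2$ and $r_2>16r_1$ gives a tame annulus, by Lemma 4.1(2) and Step 1.

The set where some $\rho_j\ge\varepsilon$ has length at most $2m\log(1/\varepsilon)$. Outside it, $\int\rho^2\,dr/r\le m\varepsilon^2$, so $\rho\ge\varepsilon$ on a further set of length at most $m$. Therefore the cores of the annuli cover $[\mu_-,\mu_+]$ except for $\mathcal O(m)$ intervals of total length $\mathcal O(m\log\Gamma)$. This is also true when the middle part is empty.

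*Step 3: discs in the middle part.* For $r$ in the middle part, the disc about $r$ with $\theta=\varepsilon/(1+\rho(r))$ is tame, by Lemma 4.1(1) and Step 1. On its core, $\rho$ varies by a bounded factor. A greedy cover of the remaining intervals $R$ in the middle part therefore uses

$$\mathcal O\Big(m+\varepsilon^{-1}\int_R(1+\rho)\frac{dr}r\Big)=m\Gamma^{\mathcal O(1)}$$

discs. Here we used $1+\rho\le2+\rho^2$ and $\int_0^\infty\rho^2\,dr/r\le m$.

*Step 4: the ends.* Split the rest of $[\mu_-,\mu_+]$ into $\mathcal O(\log\Gamma)$ intervals $[r_1,r_2]$ with $r_2\le2r_1$. Fix one and put $\ell=r_2-r_1$. On it, the quadratic polynomial $Q=\bar x\bar s-\mu e$ has norm at most $\Gamma r_2$. By interpolation at three points,

$$\|\dot Q\|=\mathcal O(\Gamma r_2/\ell),\qquad\|x^1s^1\|=\mathcal O(\Gamma r_2/\ell^2)\tag{7}$$

within complex distance $\ell$ of the interval.

On the interval, $\bar x_i\bar s_i\ge r_2/(2\Gamma)$. By (7), $\bar s_i$ has no zero within distance $\Omega(\ell/\Gamma^2)$ of it. As $\bar s_i$ is affine, for $r\in[r_1,r_2]$ we obtain

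$$|\bar s_i(\mu)/\bar s_i(r)-1|=\mathcal O(\Gamma^2|\mu-r|/\ell).\tag{8}$$

Take the disc of radius $\varepsilon\ell/\sqrt m$ about $r$. Lemma 8.1 gives $\|\bar\Pi(\mu)-\bar\Pi(r)\|\le\Gamma^{\mathcal O(1)}\varepsilon/\sqrt m$ on it. This difference has rank at most $2m$, so its Frobenius norm is at most $\Gamma^{\mathcal O(1)}\varepsilon$. By (7), $\|\bar w(\mu)-\bar w(r)\|=\mathcal O(\Gamma\varepsilon)$. Hence the disc is tame. The cores of $\mathcal O(\sqrt m/\varepsilon)$ such discs cover $[r_1,r_2]$. This completes the first cover.

*Step 5: the second cover.* For any $r>0$, consider the tangent line of the central path at $r$. With $t=\mu/r-1$, it satisfies

$$\bar s=s(r)(e+tu(r)),\qquad\bar w=e+\frac{t^2}{1+t}\,u(r)v(r).\tag{9}$$

By Proposition 2.3, Lemma 8.1 and Proposition 3.4 with width $2$, the disc about $r$ with $\theta=1/(C\sqrt n)$ is tame for an absolute constant $C$. Use these discs on all the intervals left by Step 2.

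*Step 6: Sonnevend's curvature.* For the discs of Step 5, use $\kappa\le\sqrt n$. For the other cells, Proposition 3.4 shows that $\phi=\log\big((e+\eta)/(e+\eta(r))\big)$ is holomorphic with $\|\phi\|\le\frac12$. By Proposition 2.3,

$$\kappa^2=\|(\log\bar s)''+\phi''\|.$$

In Steps 2 and 3 we have $(\log\bar s)''=(\log(e+\psi))''$, and $\log(e+\psi)$ also has norm at most $\frac12$. Cauchy's estimates give $\kappa^2=\mathcal O(\theta^{-2})$ on the core of a disc. The Laurent expansion gives $\kappa^2=\mathcal O(r_1/\mu+\mu/r_2)$ on the core of an annulus.

In Step 4, put $\bar u=\bar s'/\bar s$. Then

$$(\log\bar s)''=\bar u(e-\bar u)=\mu x^1s^1/\bar w-\bar u\,\bar w'/\bar w.$$

By (7) and (8), this has norm at most $\Gamma^{\mathcal O(1)}(r_2/\ell)^2=\mathcal O(\theta^{-2})$ on the core. So again $\kappa^2=\mathcal O(\theta^{-2})$. In every case $\int\kappa\,d\mu/\mu=\mathcal O(1)$ over the core. □

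## 5 An iteration-complexity lower bound from the geometric curvature

**Theorem 5.1.** *Let (1) be strictly feasible, let $0<\mu_0<\mu_1$, and let $0<\beta,\gamma<1$. With $C_\beta=(2/(1-\beta))^{\mathcal O(1)}$,*

$$K\le C_\beta\,m\log(2\chi)\,T_\beta,\qquad\Sigma\le C_\beta\,m\,T_\beta.$$

*For the wide neighborhood,*

$$K=\mathcal O\big(m\sqrt n\,\log(2n/\gamma)\log(2\chi)\,T_\gamma^-\big),\qquad\Sigma=\mathcal O\big(m\sqrt n\,\log(2n/\gamma)\,T_\gamma^-\big).$$

*Proof.* Discard segments on which $\mu$ is constant, and parametrize each of the others by $\mu$. A segment in $\mathcal N(\beta)$ has width $2/(1-\beta)$. A segment in $\mathcal N^-(\gamma)$ has width $2n/\gamma$, because $\bar w\ge0$ and $e^T\bar w=n$ imply $\|\bar w-e\|\le n$. Use the first cover of Proposition 4.2 in the first case, and the second cover in the second. Then apply Proposition 3.2 to each core. □

Thus, for fixed $\beta$, any method that follows the path by segments in $\mathcal N(\beta)$ needs $\Omega(K/(m\log(2\chi)))$ iterations. It also needs $\Omega(\Sigma/m)$ iterations, with no lower bound on $\kappa$ assumed.

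**Theorem 5.2.** *For every strictly feasible problem (1) and every interval $[\mu_0,\mu_1]$, we have $T_{1/8}\le1+16\Sigma$ and*

$$K=\mathcal O\big(m\log(2\chi)\,(1+\Sigma)\big).$$

*Proof.* Split the interval into at most $1+16\Sigma$ parts, each of Sonnevend curvature at most $1/16$. By Lemma 8.2, the chord of each part lies in $\mathcal N(1/8)$. Now apply Theorem 5.1. □

**Corollary 5.3.** *For all $b,c$ such that (1) is strictly feasible, the whole central path has geometric curvature $\mathcal O(mn^{3.5}\log^2(2n\chi))$. If $A$ is totally unimodular, this is $\mathcal O(mn^{3.5}\log^2(2n))$.*

*Proof.* Lemma 3.1 for real $d$ gives $\bar\chi\le\chi$. Combine Theorems 2.2 and 5.2, and let $\mu_0\to0$ and $\mu_1\to\infty$. □

**Remark 5.4.** The redundant KM cubes of [13] have $\log\chi=\mathcal O(m\log m)$. Their $\Omega(2^m)$ sharp turns alone therefore force $\Sigma\ge2^m/m^{\mathcal O(1)}$. A bound of this order was obtained in [11] by a direct analysis of the cube.

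## 6 Large geometric curvature along a single segment

Fix integers $p\ge2$ and $d\ge1$, and let $0<\epsilon<1$. Put $m=2p+d$ and $\lambda_j=64^j$. Let $\alpha$ be the largest integer power of $2$ not exceeding $\epsilon^2/(Cm^3)$, where $C$ is a large absolute constant. Let $\delta_1$ be the largest integer power of $2$ not exceeding $\alpha/(300p)$, and put $\delta_{k+1}=\delta_k^2/32$.

The dual variables are $t_j,z_j$ for $1\le j\le p$ and $a_k$ for $1\le k\le d$. With the abbreviations $a_0=\sum_jz_j$ and $h_k=a_k+\delta_ka_{k-1}$, the problem is

$$\begin{array}{lll}\max&-\sum_j\lambda_j\big(t_j-(-1)^j\alpha z_j\big)&\\[2pt] \text{s.t.}&t_j\pm z_j\ge0,\qquad1\pm z_j\ge0,&j=1,\dots,p,\\[2pt] &1+h_k\pm a_{k-1}\ge0,\qquad1-2h_k\ge0,&k=1,\dots,d.\end{array}\tag{10}$$

It has $n=4p+3d$ constraints, and its matrix has rank $m$. The first group of constraints makes $a_0$ oscillate. Each of the $d$ triangles then doubles the number of oscillations. Put $\beta_0=\alpha\sqrt{2p}$, so that $\beta_0\le\epsilon^2/(Cm^2)$.

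**Lemma 6.1.** *Problem (10) has a line that lies in $\mathcal N(\beta_0)$ for all $\mu>0$. The central slacks are $1+\mathcal O(\beta_0)$ times the slacks on this line. Moreover, $\kappa\le\epsilon$ everywhere, and $\Sigma\le\epsilon$ on $(0,\infty)$.*

*Proof.* Take $t_j=2\mu/\lambda_j$, and set all other dual variables to zero. Give the constraints $t_j\pm z_j\ge0$ the multipliers $\lambda_j(1\mp(-1)^j\alpha)/2$, and give every other constraint the multiplier $\mu$. These multipliers are primal feasible, since the other slacks have a constant sum. The vector $\bar w$ is constant, with $e^T\bar w=n$ and $\|\bar w-e\|=\beta_0$.

Lemma 3.3 gives $\|\zeta\|=\mathcal O(\beta_0)$, which proves the statement on the slacks. Differentiating (5) along the path gives $J\zeta'=(G-G^{-1})\bar\Pi'\zeta$. Here $\bar s$ has exactly the form of $\hat s$ in Lemma 4.1. So

$$\|\eta'\|=\mathcal O(\|\bar\Pi'\|\,\|\zeta\|)=\mathcal O(\beta_0\rho).$$

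Now $u-\eta'/g$ is a $0$-$1$ vector and $\rho\le\sqrt m$. Hence $\kappa^2=\|u(e-u)\|=\mathcal O(\beta_0\rho)$. Since $\int_0^\infty\sqrt{\rho_j}\,dr/r\le4$, we get $\Sigma=\mathcal O(m\sqrt{\beta_0})$. Both bounds follow when $C$ is large. □

Say that $a_k$ *makes $M$ sweeps* if there are $M+1$ increasing values of $\mu$ in $[\lambda_1,\lambda_p]$ at which, on the central path, $a_k$ is alternately at least $4\delta_{k+1}$ and at most $-4\delta_{k+1}$. Either sign may come first.

**Lemma 6.2.** *For $0\le k\le d$, the quantity $a_k$ makes $(p-1)2^k$ sweeps.*

*Proof.* The barrier of one triangle is

$$F(a,h)=-\log\big[(1+h+a)(1+h-a)(1-2h)\big].$$

The three slacks sum to $3$, so their product is at most $1$ and $F\ge0$.

Let $V_k(a)$ be the minimum of $\sum_{l>k}F(a_{l-1},h_l)$ over $a_{k+1},\dots,a_d$, given $a_k=a$. Put $V_d=0$. Each $V_k$ is smooth, convex and nonnegative. Setting the later variables to zero shows that $V_k(a)\le2a^2$ for $|a|\le\frac1{10}$. By convexity,

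$$0\le\frac1a\,\frac{dV_k}{da}(a)\le8\qquad\text{for }0<|a|\le\tfrac1{20},\tag{11}$$

and the derivative vanishes at $0$.

*The case $k=0$.* By Lemma 6.1, $|a_0|\le\frac1{20}$ on the central path. So $dV_0/da=\omega a_0$ there, with $0\le\omega\le8$. Put $r_j=\lambda_j/\mu$. Stationarity of the barrier function in $z_j$ reads

$$\ell_jz_j=(-1)^j\alpha r_j-\omega a_0,\qquad\ell_j=\frac2{t_j^2-z_j^2}+\frac2{1-z_j^2}.$$

Lemma 6.1 gives $(r_j^2+4)/3\le\ell_j\le r_j^2+4$. Dividing by $\ell_j$ and summing,

$$a_0\Big(1+\omega\sum_i\frac1{\ell_i}\Big)=\alpha\sum_i(-1)^i\frac{r_i}{\ell_i}.$$

At $\mu=\lambda_j$ we have $r_j/\ell_j\ge\frac15$, while the other ratios $r_i/\ell_i$ add up to at most $\frac6{63}<\frac1{10}$. The bracket on the left lies in $[1,7p]$. Thus $(-1)^ja_0\ge\alpha/(70p)\ge4\delta_1$, which gives $p-1$ sweeps.

*The inductive step.* Write $\delta=\delta_k$ and $a=a_{k-1}$. On the central path, $a_k$ minimizes the convex function $q\mapsto F(a,q+\delta a)+V_k(q)$. We have

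$$\partial_hF=\frac{2\,[3h(1+h)-a^2]}{(1+h+a)(1+h-a)(1-2h)}.$$

At $h=\delta a$ and $a=-\delta,\ \delta,\ 4\delta$, the square bracket equals, respectively,

$$-\delta^2(4-3\delta^2),\qquad\delta^2(2+3\delta^2),\qquad-\delta^2(4-48\delta^2).$$

So the derivative of the convex function at $q=0$ has signs $-,+,-$, and modulus at least $4\delta^2$.

For $|a|,|h|\le\frac1{20}$ we have $\partial_h^2F\le8$. Together with (11), this shows that the derivative changes by at most $16|q|\le2\delta^2$ for $|q|\le4\delta_{k+1}$. It therefore keeps its sign on that interval. Hence $a_k>4\delta_{k+1}$ when $a\in\{-\delta,4\delta\}$, and $a_k<-4\delta_{k+1}$ when $a=\delta$.

During each of its sweeps, $a_{k-1}$ passes through $-\delta,\delta,4\delta$ in this order or in the reverse order. Each such passage gives two sweeps of $a_k$, starting and ending on the positive side. □

**Theorem 6.3.** *For all integers $p\ge2$, $d\ge1$ and all $0<\epsilon<1$, there is a strictly feasible LO problem with rational data, $m=2p+d$ and $n=4p+3d$, that has the following properties.*

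- *One line lies in $\mathcal N(\epsilon)$ for all $\mu>0$. Also $\kappa\le\epsilon$, and the whole central path has $\Sigma\le\epsilon$.*
- *On $[64,64^p]$, both the dual path $y$ and the primal-dual path $(x,y,s)$ have*
$$K\ge\tfrac\pi2\big((p-1)2^d-1\big).$$
- *$\log(2\chi)=\mathcal O\big((p+2^d)\log(m/\epsilon)\big)$.*

*Proof.* In (10), replace the variable $a_d$ by $\tilde a=La_d$, where $L$ is a power of $2$. This does not change $x$ or $s$, so Lemma 6.1 gives the first property.

By Lemma 6.1, the vector of all coordinates of $(x,y,s)$ other than $\tilde a$ has norm at most $C_1m64^p$ on $[64,64^p]$, for an absolute constant $C_1$. Let $L$ be the least power of $2$ with $L\ge C_1m64^p/\delta_{d+1}$.

Join the central points given by Lemma 6.2 for $k=d$. Each of the $(p-1)2^d$ chords makes an angle of at most $\pi/4$ with the $\tilde a$-axis, and their orientations alternate. So consecutive chords turn by at least $\pi/2$. The total curvature of a curve is at least that of any inscribed polygon [8]. This proves the second property.

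The entries of $A$ have modulus at most $2$, so $\|A\|\le4m$. The matrix becomes integral if we multiply the row of $\tilde a$ by $L$, and the three columns of the $k$-th triangle by $1/\delta_k$ for each $k$. Every nonsingular $A_H$ thus has $|\det A_H|\ge L^{-1}\prod_{k\le d}\delta_k^3$. Consequently,

$$\chi\le(4m)^mL\prod_{k\le d}\delta_k^{-3}.$$

Since $\delta_k/32=(\delta_1/32)^{2^{k-1}}$ and $\log(1/\delta_1)=\mathcal O(\log(m/\epsilon))$, the third property follows. □

**Corollary 6.4.**

1. *For every $m\ge5$ and $0<\epsilon<\frac18$, there is a problem with $n=3m-4$ whose whole central path has $\Sigma\le\epsilon$, while its dual path has $K\ge\frac\pi2(2^{m-4}-1)$ on $[64,4096]$. If $\beta\ge64\epsilon^2$, one MTY predictor step in $\mathcal N(\beta)$, started at the central point with $\mu=4096$, covers this interval.*
2. *For infinitely many $m$, there is a problem with $T_{1/8}=1$ and $\Sigma\le\frac18$ whose dual path has $K=\Omega(m\log(2\chi)/\log m)$.*

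*Proof.* For part 1, take $p=2$. The predictor step follows the tangent line (9), on which $\|\bar w-e\|\le64\epsilon^2$ for $-\frac{63}{64}\le t\le0$. For part 2, take $p=d\geq2$ and $\epsilon=\frac18$. Then $K=\Omega(m2^d)$ and $\log(2\chi)=\mathcal O(2^d\log m)$. □

## 7 Conclusion and future work

Up to the factor $m\log(2\chi)$, the geometric curvature of the central path is a lower bound for one plus Sonnevend's curvature, and for the iteration count of every method that follows the path by segments in a fixed $\ell_2$-neighborhood. The implication suggested in [11] therefore holds with a loss polynomial in the encoding length of the matrix. With a loss polynomial in $m$ and $n$ alone, it is false. In particular, exponential geometric curvature is by itself no obstruction to a strongly polynomial iteration bound.

Corollary 6.4 shows that the factor is nearly optimal for a single segment. We do not know whether the full factor $m$ is needed for each of many consecutive segments, or whether the gap of $\log m$ can be closed. We also make no claim that the exponent of $n$ in Corollary 5.3 is sharp. Finally, our proofs concern the logarithmic barrier. It would be interesting to obtain the same comparison for the central paths of other self-concordant barriers.

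## 8 Appendix

**Lemma 8.1.** *Let $\Gamma\ge2$. Let $d^0,g^0\in\mathbb R^n$ have no zero entries, with $\Gamma^{-1}\le|g_i^0|\le\Gamma$. Let $d,g\in\mathbb C^n$, with $\Pi(d)$ defined. Put*

$$\varepsilon=\|\Pi(d)-\Pi(d^0)\|+\|G-G^0\|,$$

*using either the spectral or the Frobenius norm. There is an absolute constant $k$ such that, if $\varepsilon\le\Gamma^{-k}$, then $\Pi(gd)$ is defined and, in the same norm,*

$$\|\Pi(gd)-\Pi(g^0d^0)\|\le\Gamma^{\mathcal O(1)}\varepsilon.$$

*Proof.* Let $P=\Pi(d)$, $F=DA^T$ and $Q=PG^2P+I-P$. Then $QF=F(F^TF)^{-1}F^TG^2F$. If $Q$ is invertible, it follows that $F^TG^2F$ is invertible and that

$$\Pi(gd)=GQ^{-1}PG.$$

For the real data, the corresponding matrix satisfies $Q^0\succeq\Gamma^{-2}I$. We have $\|Q-Q^0\|\le\Gamma^{\mathcal O(1)}\varepsilon$. So $Q$ is invertible, and $\|Q^{-1}-(Q^0)^{-1}\|\le\Gamma^{\mathcal O(1)}\varepsilon$. Now compare the two products one factor at a time. For the Frobenius norm, use $\|M_1M_2M_3\|_F\le\|M_1\|\,\|M_2\|_F\,\|M_3\|$. □

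**Lemma 8.2.** *If $\Sigma\le\frac1{16}$ on $[\mu_-,\mu_+]$, then the chord joining the two central endpoints lies in $\mathcal N(1/8)$.*

*Proof.* Let $\Delta x,\Delta s$ be the differences of the endpoints. At $\mu=(1-t)\mu_-+t\mu_+$, the chord satisfies $\bar x\bar s=\mu e-t(1-t)\Delta x\Delta s$. Since $\mu\ge t\mu_+$,

$$\|\bar w-e\|\le\frac{\|\Delta x\Delta s\|}{\mu_+}=\big\|(e-\exp(-U))(e-\exp(-V))\big\|.\tag{12}$$

Here $U=\int u\,d\tau$ and $V=\int v\,d\tau$, with $\tau=\log\mu$. We use $|1-\exp(-q)|\le2|q|$ for $|q|\le1$. Let $k$ be the maximum of $\kappa$ on the interval.

Suppose first that $k\le\frac13$. Then $u_iv_i<\frac14$, so $u_i-\frac12$ has constant sign. If $u_i>\frac12$, then $|1-\exp(-U_i)|\le1$ and $|V_i|\le2\int|u_iv_i|\,d\tau$. The other case is symmetric. By Minkowski's inequality, (12) is at most $4\int\kappa^2d\tau\le\frac1{12}$.

Suppose now that $k>\frac13$. From $(1-2u_i)^2=1-4u_iv_i$ we get $\|e-2u\|_\infty\le1+2\kappa$. Since $(uv)'=(e-2u)u'$, Proposition 2.3 gives $|(\kappa^2)'|\le(1+2\kappa)\kappa^2$. That is, $|(\log(1+2\kappa))'|\le\kappa$ wherever $\kappa>0$. Hence

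$$1+2\kappa\ge\tfrac{15}{16}(1+2k)\ge1+k$$

throughout the interval. So $\kappa\ge k/2$, and the length $\ell=\log(\mu_+/\mu_-)$ is at most $1/(8k)$.

Also $\|u\|_\infty,\|v\|_\infty\le1+k\le4k$, so $\|U\|_\infty,\|V\|_\infty\le\frac12$. For any two points $\tau_1,\tau_2$ of the interval,

$$\|u(\tau_1)v(\tau_2)\|\le\|u(\tau_1)v(\tau_1)\|+4k\|v(\tau_2)-v(\tau_1)\|\le k^2+4k^3\ell\le2k^2.$$

Therefore $\|UV\|\le2k^2\ell^2\le\frac1{32}$, and (12) is at most $4\|UV\|\le\frac18$. □
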